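# A Homogeneous PID Controller of Degree in [1/4, 1/2) Rejects Loads of Bounded Variation on a Noisy Double Integrator at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luna, Chairez and Polyakov asked whether a homogeneous Proportional-Integral-Derivative (hPID) controller of positive degree can guarantee better regulation than a linear PID. We answer this question for their model, the double integrator, when the position is measured in white noise of intensity $\sigma$ and the load has total variation at most $V$ on $[0,T]$. With one extra state, any stabilizing filtered linear PID is converted into an output-feedback hPID of any degree $\mu\in(0,1/2)$. Let $\rho=VT^{5/2}/\sigma$ be large, and let the one tuning parameter of this hPID be chosen from $\sigma,V,T$. Its worst-case expected integral square error is then of exact order $\sigma^2\rho^{\gamma(\mu)}$, where
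$$\gamma(\mu)=\max\left\{\frac27,\ \frac{4-6\mu}{12-13\mu}\right\}.$$
The exponent is at least $1/3$ for every linear controller, of any order and possibly time-varying, and at least $2/7$ for every causal controller. Thus each degree in $(0,1/2)$ outperforms all linear controllers, and the design is minimax rate-optimal exactly when $\mu\ge1/4$. For these degrees the expected total variation of the control is $O(V)$. A linear controller with that property has exponent at least $4/7$. For small noise and a start on the reference, the optimal-rate upper bounds extend, outside an event of vanishing probability, to uncertain fully actuated manipulators.

## I. Introduction

A robot that picks up and releases objects works under a load that is quiet most of the time and occasionally changes abruptly. Its position sensors are noisy. A high feedback bandwidth rejects the load changes, but it also transmits the noise to the joints and actuators. A linear PID controller has to fix this compromise in advance.

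A homogeneous PID of positive degree raises its bandwidth when the error is large and lowers it when the error is small. Homogeneous systems have a mature stability and robustness theory [2], [3], and linear feedbacks can be upgraded to homogeneous ones [4], [5]. Luna, Chairez and Polyakov [1] studied the upgrade of a linear PID with an arbitrary homogeneous norm. Their theorem concerns the double integrator with a constant load, exact state measurements and a degree close to zero. One of their stated aims was to learn whether a positive degree can guarantee better regulation than a linear PID. Their experiments showed less overall control variation at a comparable tracking error. A stability theorem cannot explain this, and an experiment cannot exclude a better linear design.

Nonlinear feedback is known to overcome overshoot limitations of linear control [6], [7]. Dynamic gains and the scaled Lyapunov functions used below appear in [8]. Switched and adaptive gains were used against sensor noise in [9], [10], and measuring noise by its integral is a feature of filtering differentiators [11]. These works do not determine minimax regulation errors in white noise.

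The closest quantitative results come from statistics. Linear estimators are suboptimal for signals of inhomogeneous smoothness [12], [13], and variable bandwidths restore the optimal rate [14]. Baby and Wang [15], [16] obtained online forecasters that reach this rate up to logarithmic factors. The exponents $2/7$ and $1/3$ below are those of this theory, and we claim no novelty for them. The forecaster of [16] adapts to an unknown variation, which our controller does not. However, it stores past data, restarts a regression by wavelet tests, and comes with no bound on control activity.

This paper shows that a PID with five states reaches the statistical limit, and identifies the homogeneity degrees for which it does so. The contributions are the following.

- Every stabilizing filtered linear PID is upgraded to every degree $\mu\in(0,1/2)$, with any homogeneous norm and position measurements only. The static law of [1] cannot be evaluated in white noise, so its norm is replaced by an envelope of the norm of a filter state (Theorem 1).
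- For the noisy double integrator, the exact error exponent $\gamma(\mu)$ of this controller is found. It decreases strictly from the linear value $1/3$ and reaches the optimal value $2/7$ at $\mu=1/4$ (Theorems 2, 4 and 5).
- For $\mu\in[1/4,1/2)$, the optimal error is obtained with a control variation of the order of the load variation. Under that constraint, the error exponent of every linear controller is at least twice the optimal one (Theorems 2 and 4).
- The upper bounds for these degrees are extended to coupled, fully actuated manipulators that start on the reference, with high probability for small noise (Theorem 3).

Section II gives the notation and a covering lemma. Section III presents the controller, its stability and its performance. Section IV treats manipulators, and Section V proves the lower bounds.

## II. Mathematical preliminaries

### A. Dilation and homogeneous norm

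Throughout the paper,
$$\mu\in(0,1/2),\qquad \alpha=\frac{1-\mu}{\mu}>1 .$$
Note that $\mu\ge1/4$ is equivalent to $\alpha\le3$. On $\mathbb R^{3m}$ we use the dilation of [1],
$$\mathbf d(s)=\mathrm{diag}\big(e^{(1-\mu)s}I_m,\ e^sI_m,\ e^{(1+\mu)s}I_m\big).$$
A *homogeneous norm* is a continuous positive definite function with $\|\mathbf d(s)\xi\|_{\mathbf d}=e^s\|\xi\|_{\mathbf d}$. With $\lambda=e^{\mu s}$ this reads
$$\|(\lambda^\alpha\xi_1,\lambda^{\alpha+1}\xi_2,\lambda^{\alpha+2}\xi_3)\|_{\mathbf d}^\mu=\lambda\|\xi\|_{\mathbf d}^\mu .\tag{1}$$
The set $\{\|\xi\|_{\mathbf d}\le1\}$ is a bounded neighborhood of the origin.

### B. Loads of bounded variation

We write $\operatorname{osc}_I f=\sup_{t,t'\in I}|f(t)-f(t')|$, and $\operatorname{Var}_I f$ for the total variation. The class $\mathcal P(V)$ consists of the right-continuous loads $p$ on $[0,T]$ with
$$|p(0)|+\operatorname{Var}_{[0,T]}p\le V.$$
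For such a load, put $F(t)=|p(0)|+\operatorname{Var}_{[0,t]}p$ for $t\ge0$ and $F(t)=0$ for $t<0$. Define
$$g(t)=\inf\{\lambda>0:\ F(t)-F(t-1/\lambda)\le\lambda^{\alpha+2}\}.\tag{2}$$
By monotonicity, the inequality in (2) holds for all $\lambda>g(t)$, and $g$ is measurable. It plays the role of the ideal local bandwidth of adaptive estimation [14].

**Lemma 1.** *For $p\in\mathcal P(V)$ we have $g\le V^{1/(\alpha+2)}$ and $\int_0^Tg^{\alpha+3}dt\le2^{\alpha+5}V$.*

**Proof.** The first bound follows from $0\le F\le V$. Put $\varphi=(g/2)^{\alpha+2}$ and
$$E=\{(t,y):\ g(t)>0,\ \ \varphi(t)/2\le F(t)-y\le\varphi(t)\}.$$
The inequality in (2) fails for $\lambda=g(t)/2$. Hence $(t,y)\in E$ implies $F(t-2/g(t))<y\le F(t)$. In particular $0<y\le V$, and $s_y=\inf\{s:F(s)\ge y\}$ satisfies $0\le t-s_y\le2/g(t)$.

Fix $y$, and let $t\le t'$ belong to the section $E_y$. Then
$$\varphi(t)/2\le F(t)-y\le F(t')-y\le\varphi(t'),$$
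so $g(t)\le2g(t')$ and $g(t)(t'-s_y)\le4$. Letting $t'$ approach $\sup E_y$ and using $E_y\subset[s_y,\sup E_y]$, we get $\int_{E_y}g\,dt\le4$. Fubini's theorem now gives $\int_0^Tg\varphi/2\,dt\le4V$. ∎

## III. Homogeneous PID control

### A. Design of hPID

Consider the error dynamics
$$\ddot\epsilon=B(t)\,(u+p),\qquad dY=\epsilon\,dt+dN,\tag{3}$$
with $\epsilon,u,p,N\in\mathbb R^m$. The controller observes only $Y$, the integral of the sensor signal. The integrated noise $N$ is any continuous function. The load $p$ is measurable and locally bounded. The matrix $B(t)$ is continuous and takes values in a compact set $\mathcal B$ of invertible matrices.

The law of [1] can be written as
$$u=K_{\rm p}\omega^2\epsilon+K_{\rm d}\omega\dot\epsilon+K_{\rm i}\int\omega^3\epsilon\,dt,$$
where the bandwidth $\omega$ is the $\mu$-th power of a homogeneous norm of $(\epsilon,\dot\epsilon)$. We use its filtered version
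$$\begin{aligned}
d\xi_1&=\xi_2\,dt+l_1\omega\,(dY-\xi_1dt),\\
d\xi_2&=l_2\omega^2(dY-\xi_1dt),\\
\dot\xi_3&=l_3\omega\,(K_{\rm p}\omega^2\xi_1+K_{\rm d}\omega\xi_2-\xi_3),\\
\dot z&=K_{\rm i}\omega^3\xi_1,\qquad u=\xi_3+z .
\end{aligned}\tag{4}$$
The scalar $\omega$ is an envelope of the homogeneous norm of $\xi=(\xi_1,\xi_2,\xi_3)$:
$$\dot\omega=-a\omega^2\ \text{ while }\ \|\xi/S\|_{\mathbf d}^\mu<\omega,\qquad
\omega^+=\Lambda\omega\ \text{ when }\ \|\xi/S\|_{\mathbf d}^\mu=\omega .\tag{5}$$
Here $a>0$, $\Lambda>1$, $S>0$ and $\omega(0)>\|\xi(0)/S\|^\mu_{\mathbf d}$. We call the jumps of $\omega$ *resets* and take $\omega$ right-continuous. All other states, and hence $u$, are continuous. The integrals against $dY$ are Riemann–Stieltjes integrals.

By (1), for each $\lambda>0$ solutions are mapped to solutions if we replace $t$ by $\lambda t$ in all signals and multiply
$$\omega,\quad N,\quad(\epsilon,\xi_1),\quad(\dot\epsilon,\xi_2),\quad(\xi_3,z,p)
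\qquad\text{by}\qquad
\lambda,\quad\lambda^{\alpha-1},\quad\lambda^\alpha,\quad\lambda^{\alpha+1},\quad\lambda^{\alpha+2},\tag{6}$$
respectively. With $\lambda=e^{\mu s}$, this is homogeneity of degree $\mu$ with the weights of [1].

**Assumption 1.** The linear controller given by (4) with $\omega\equiv1$ asymptotically stabilizes (3), with $p=N=0$, for every constant $B\in\mathcal B$.

Any ideal PID that stabilizes all $B\in\mathcal B$ satisfies this assumption with $(l_1,l_2,l_3)=(2\ell,\ell^2,\ell)$ and $\ell$ large. Indeed, the variables
$$v=\big(\ell(\xi_1-\epsilon),\ \xi_2-\dot\epsilon,\ \xi_3-K_{\rm p}\epsilon-K_{\rm d}\dot\epsilon\big)$$
have the stable fast dynamics $\dot v=\ell\,(v_2-2v_1,\,-v_1,\,K_{\rm d}v_2-v_3)$. The slow dynamics at $v=0$ are those of the ideal loop, so the standard two-time-scale theorem [17] applies.

Below, $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\mu$, the norm, the gains in (4), $a$, $\Lambda$ and $\mathcal B$.

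### B. Stability of hPID

We measure the size of the state by
$$R=\max\left\{\omega,\ \Big|\frac\epsilon S\Big|^{\frac1\alpha},\ \Big|\frac{\dot\epsilon}S\Big|^{\frac1{\alpha+1}},\ \Big|\frac{u+p}S\Big|^{\frac1{\alpha+2}}\right\}.$$
Since $\|\xi/S\|^\mu_{\mathbf d}\le\omega$ at all times, (1) and (4) give
$$|\xi_i|\le CS\omega^{\alpha+i-1}\quad(i=1,2,3),\qquad|\dot u|\le CS\omega^{\alpha+3}.\tag{7}$$

**Theorem 1.** *Let Assumption 1 hold, let $\mu\in(0,1/2)$, and let $\|\cdot\|_{\mathbf d}$ be any homogeneous norm. There exist $a_0,\delta_B>0$ and $\Lambda_0>1$ such that the following holds for $0<a\le a_0$, $\Lambda\ge\Lambda_0$ and all $S>0$. For all inputs and initial states, (3)–(5) has a unique solution on $[0,\infty)$, with finitely many resets on bounded intervals. Whenever $0\le s\le t$ and $\operatorname{osc}_{[s,t]}B\le\delta_B$,*
$$R(t)\le C\max\left\{\frac{R(s)}{1+(t-s)R(s)},\ \Big(\frac{\operatorname{osc}_{[s,t]}p}{S}\Big)^{\frac1{\alpha+2}},\ \Big(\frac{\operatorname{osc}_{[s,t]}N}{S}\Big)^{\frac1{\alpha-1}}\right\}.\tag{8}$$

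**Proof.** Dividing $\epsilon,\xi,z,p,N$ by $S$, we may take $S=1$. Between resets, $\omega$ is an explicit function of time and the other equations are linear. The solution is therefore unique and can be continued unless resets accumulate.

Fix a window $I=[s,\bar t\,]$ on which the solution exists and $\operatorname{osc}_IB\le\delta_B$. Put $\bar p=p(s)$ and
$$w=\max\{(\operatorname{osc}_Ip)^{1/(\alpha+2)},\ (\operatorname{osc}_IN)^{1/(\alpha-1)}\}.$$
Let $\bar R$ be $R$ with $p$ replaced by $\bar p$. Then $\bar R(s)=R(s)$ and $R\le\bar R+w$ on $I$. The function $\bar R$ is continuous except for upward jumps by a factor of at most $\Lambda$.

*Step 1: contraction when $\omega$ dominates $w$.* Put
$$X=(\epsilon,\dot\epsilon,u+\bar p,\xi_1,\xi_2,\xi_3),\qquad G=\mathrm{diag}(\alpha,\alpha+1,\alpha+2,\alpha,\alpha+1,\alpha+2)\otimes I_m .$$
Let $A(B)$ be the Hurwitz matrix of the linear loop of Assumption 1 in the coordinates $X$. Define
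$$x=\omega^{-G}X,\quad\pi=\frac{p-\bar p}{\omega^{\alpha+2}},\quad\nu=\frac{N-N(s)}{\omega^{\alpha-1}},\quad\tilde x=x-b\nu,$$
where $b\nu=(0,0,0,l_1\nu,l_2\nu,0)$. In the time $d\tau=\omega\,dt$ we have $d\omega/d\tau=-a\omega$ between resets. The terms in $dN$ cancel in $\tilde x$, and
$$\frac{d\tilde x}{d\tau}=(A(B)+aG)(\tilde x+b\nu)-a(\alpha-1)b\nu+(0,B\pi,0,0,0,0).$$
At a reset,
$$\tilde x^+=\Lambda^{-G}(\tilde x+b\nu)-\Lambda^{1-\alpha}b\nu .$$

Let $P$ solve $A(B(s))^\top P+PA(B(s))=-I_{6m}$, and write $|x|_P^2=x^\top Px$. By compactness, $P$ and $P^{-1}$ are bounded uniformly in $B(s)$. We can therefore choose $a_0,\delta_B,\Lambda_0$ and $\kappa,c_0>0$, independently of the window, so that:

- $(A(B)+aG)^\top P+P(A(B)+aG)\preceq-2\kappa P$ on $I$;
- $|\Lambda^{-G}x|_P\le|x|_P/2$ for all $x$;
- $|x|_P\le3c_0$ implies $|x|\le1$ and $\|(x_4,x_5,x_6)\|_{\mathbf d}<1$.

If $\omega\ge Lw$, then $|\pi|\le L^{-\alpha-2}$ and $|\nu|\le L^{1-\alpha}$. Since $\alpha>1$, there is a constant $L$ such that $\omega\ge Lw$ implies
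$$|b\nu|_P\le c_0,\qquad\frac d{d\tau}|\tilde x|_P\le-\kappa(|\tilde x|_P-c_0),\qquad|\tilde x^+|_P\le\frac{|\tilde x|_P+c_0}2 .$$
Put $\Phi=\max\{|\tilde x|_P-c_0,0\}$. On any subinterval of $I$ where $\omega\ge Lw$, we obtain two facts.

- **(A)** $d\Phi/d\tau\le-\kappa\Phi$ almost everywhere, and $\Phi^+\le\Phi/2$ at resets.
- **(B)** If $\Phi\le c_0$, then $|x|_P\le3c_0$. Hence $\bar R=\omega$, and the reset condition does not hold.

In particular, only finitely many resets occur on such a subinterval.

Suppose that reset times $t_k$ increase to a finite limit $t_\infty$. From
$$\frac1{\omega(t_k)}=\frac1\Lambda\Big(\frac1{\omega(t_{k-1})}+a(t_k-t_{k-1})\Big)$$
we get $\omega(t)\to\infty$ as $t\to t_\infty$. Then (A) and (B) apply on $[s,t_\infty)$ with $s$ close to $t_\infty$, which is a contradiction. The solution is thus global.

*Step 2: a small bandwidth cannot persist.* We claim that there are constants $\omega_*,w_1\in(0,1/2)$ with the following property. If $\bar R(t_0)=1$, $w\le w_1$ and $[t_0,t_0+1]\subset I$, then $\omega$ exceeds $\omega_*$ somewhere on $[t_0,t_0+1]$.

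Assume instead that $\omega\le\omega_*$ there. Then $\max\{|\epsilon|,|\dot\epsilon|,|u+\bar p|\}=1$ at $t_0$. By equivalence of norms on cubic polynomials,
$$Q(r)=\epsilon(t_0)r+\dot\epsilon(t_0)\frac{r^2}2+B(s)(u(t_0)+\bar p)\frac{r^3}6$$
satisfies $\max_{[0,1]}|Q|\ge c_1$, where $c_1>0$ depends only on $\mathcal B$. We decrease $\delta_B$ so that $\delta_B\le c_1$. Integrating (3) and using (7), we find for $r\in[0,1]$
$$|Y(t_0+r)-Y(t_0)-Q(r)|\le\frac{c_1}6+C(\omega_*+w)+w^{\alpha-1}.\tag{9}$$

On the other hand, between resets,
$$l_1\,dY=d(\xi_1/\omega)-\big(\xi_2/\omega+(a-l_1)\xi_1\big)dt .$$
By (7), $|\xi_1/\omega|\le C\omega_*^{\alpha-1}$, and the coefficient of $dt$ is at most $C\omega_*^\alpha$ in norm. At a reset from the value $\omega^-$, the jump of $\xi_1/\omega$ is at most $C(\omega^-)^{\alpha-1}$.

To sum these jumps, note that $\omega^{\alpha-1}$ gains $(\Lambda^{\alpha-1}-1)(\omega^-)^{\alpha-1}$ at a reset and otherwise decreases at the rate $a(\alpha-1)\omega^\alpha$. Hence
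$$(\Lambda^{\alpha-1}-1)\sum(\omega^-)^{\alpha-1}\le\omega_*^{\alpha-1}+a(\alpha-1)\omega_*^\alpha .$$
It follows that $|Y(t_0+r)-Y(t_0)|\le C\omega_*^{\alpha-1}$ for $r\in[0,1]$. For small $\omega_*$ and $w_1$ this contradicts (9), and the claim follows.

*Step 3: halving of $\bar R$.* All statements in this step apply up to the end of $I$. Let $\bar R(t_0)=1$ and $w\le w_1$. Let $t_1\ge t_0$ be the first time with $\omega>\omega_*$. By Step 2, $t_1\le t_0+1$. On $[t_0,t_1]$ we have $\omega\le\Lambda$, and (3) and (7) give $|X|\le C$.

If also $Lw\le\omega_*$, it follows that $\Phi(t_1)\le K$ for a constant $K$. Choose an integer $n_*\ge0$, then $\tau_*>0$, then $w_*\in(0,w_1]$, so that
$$2^{-n_*}K\le c_0,\quad Ke^{-\kappa\tau_*}\le c_0,\quad\Lambda^{n_*+1}e^{-a\tau_*}\le\tfrac12,\quad Lw_*\le\omega_*e^{-a\tau_*}.$$

Let $w\le w_*$. During the $\tau$-time $\tau_*$ after $t_1$ we have $\omega\ge\omega_*e^{-a\tau_*}\ge Lw$. By (A) and (B), at most $n_*$ resets occur in this period, $x$ stays bounded, and so $\bar R\le C$. At the end of the period $\bar R=\omega\le1/2$. Its length in the original time is at most $\tau_*e^{a\tau_*}/\omega_*$.

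The symmetry (6) multiplies $\bar R$ and $w$ by the same factor. We conclude that there is a constant $T_*$ with this property:

- **(C)** If $\bar R(t_0)=r\ge w/w_*$, then $\bar R\le Cr$ until $\bar R$ first equals $r/2$. This happens by the time $t_0+T_*/r$, unless $I$ ends earlier.

*Step 4: iteration.* If $\bar R(\bar t)\le w/w_*$, then (8) holds at $\bar t$. Otherwise, let $t_0$ be the infimum of the times $t\in I$ such that $\bar R>w/w_*$ on $[t,\bar t\,]$, and put $r=\bar R(t_0)$. Then $\bar R\ge w/w_*$ on $[t_0,\bar t\,]$. Moreover, either $t_0=s$ or $r\le\Lambda w/w_*$.

Apply (C) repeatedly from $t_0$. Let $k$ be the number of halvings completed by $\bar t$, which is finite because $\omega$ is bounded away from zero on $I$. Then
$$\bar R(\bar t)\le C2^{-k}r,\qquad\bar t-t_0\le2^{k+1}T_*/r .$$
Hence $\bar R(\bar t)\le Cr/(1+(\bar t-t_0)r)$. This gives (8) in both cases. ∎

From now on $a$ and $\Lambda$ are fixed as in Theorem 1. The theorem has two immediate consequences.

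- For constant $B$ and $p$ and no noise, $R(t)\le C\min\{R(0),1/t\}$. The upgraded PID is thus globally nearly fixed-time stable at every degree in $(0,1/2)$.
- The first term in (8) is at most $1/(t-s)$. The present error is therefore controlled by the recent oscillations of the inputs, whatever happened earlier.

### C. Performance of hPID

Consider now the noisy double integrator
$$\ddot\epsilon=u+p,\qquad dY=\epsilon\,dt+\sigma\,dW,\qquad\epsilon(0)=\dot\epsilon(0)=0,\tag{10}$$
where $m=1$, $\mathcal B=\{1\}$ and $W$ is a standard Brownian motion. We use the worst-case versions of two indices measured in [1], the integral square error and the integral variation of the control:
$$J_\epsilon=\sup_{p\in\mathcal P(V)}\mathbb E\int_0^T\epsilon^2dt,\qquad J_u=\sup_{p\in\mathcal P(V)}\mathbb E\operatorname{Var}_{[0,T]}u .$$
The problem has one dimensionless parameter, $\rho=VT^{5/2}/\sigma$. The controller is given one tuning parameter $\omega_0>0$ through
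$$S=\sigma\omega_0^{1/2-\alpha},\qquad\omega(0)=\omega_0,\qquad\xi(0)=0,\qquad z(0)=0 .\tag{11}$$
Define
$$\theta=\max\Big\{1,\frac{2\alpha-1}{\alpha+2}\Big\},\qquad\gamma=\frac{2\theta}{2+5\theta}=\max\Big\{\frac27,\frac{4-6\mu}{12-13\mu}\Big\}.$$
Then $\theta(1-5\gamma/2)=\gamma$, and $\gamma<1/3$.

**Theorem 2.** *Let Assumption 1 hold, $\mu\in(0,1/2)$ and $\rho\ge1$. On the plant (10), the hPID (4), (5), (11) with $\omega_0=\rho^\gamma/T$ satisfies*
$$J_\epsilon\le C\sigma^2\rho^{\gamma}.$$
*If $\mu\ge1/4$, then $\omega_0=(V/(\sigma T))^{2/7}$, and both $J_\epsilon\le C\sigma^2\rho^{2/7}$ and $J_u\le CV$ hold.*

**Proof.** Measure time in units of $1/\omega_0$, the error in units of $\sigma\omega_0^{1/2}$, and $u,p$ in units of $\sigma\omega_0^{5/2}$. By Brownian scaling we obtain the same problem with $\sigma=\omega_0=S=1$ and with
$$\tilde T=\omega_0T,\qquad\tilde V=\frac V{\sigma\omega_0^{5/2}}=\rho\,\tilde T^{-5/2}.\tag{12}$$
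The unit of $J_\epsilon$ is $\sigma^2$, and the unit of $J_u$ is $V/\tilde V$. We work in these units, so that $g$ is defined by (2) for the rescaled load.

Let $\zeta(t)$ be the oscillation of $W$ on $[\max\{0,t-1\},t]$. Take $\lambda>\max\{1,g(t)\}$ and apply (8) with $s=\max\{0,t-1/\lambda\}$. The load term is at most $\lambda$, and the noise term is at most $\zeta(t)^{1/(\alpha-1)}$.

The first term is also at most $\lambda$. For $t\ge1/\lambda$ this follows from $t-s=1/\lambda$. For $t<1/\lambda$ we have $|p(0)|\le F(t)\le\lambda^{\alpha+2}$, so $R(0)\le\lambda$. Therefore
$$R(t)\le C\max\{1,\ g(t),\ \zeta(t)^{1/(\alpha-1)}\}.$$

If $\alpha\le3$, then $g^{2\alpha}\le1+g^{\alpha+3}$. If $\alpha>3$, then $g^{2\alpha}\le\tilde V^{\theta-1}g^{\alpha+3}$ by the first bound of Lemma 1. Using $|\epsilon|\le R^\alpha$, (7) and the second bound of Lemma 1, we get along every noise path
$$\begin{aligned}
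\int_0^{\tilde T}|\epsilon|^2dt&\le C\Big(\tilde T+\tilde V^\theta+\int_0^{\tilde T}\zeta^{\frac{2\alpha}{\alpha-1}}dt\Big),\\
\operatorname{Var}_{[0,\tilde T]}u&\le C\Big(\tilde T+\tilde V+\int_0^{\tilde T}\zeta^{\frac{\alpha+3}{\alpha-1}}dt\Big).
\end{aligned}\tag{13}$$
Each moment of $\zeta(t)$ is bounded uniformly in $t$, so both noise integrals have expectation at most $C\tilde T$. Our choice of $\omega_0$ gives $\tilde T=\tilde V^\theta=\rho^\gamma$. For $\mu\ge1/4$ we have $\theta=1$ and hence $\tilde T=\tilde V$. Returning to the original units proves both claims. ∎

## IV. Application to robotic manipulators

Consider a fully actuated manipulator with $m$ joints,
$$M(q)\ddot q+H(q,\dot q)=u+p,\qquad dY=(q-q^*)\,dt+\sigma\,dW .\tag{14}$$
The inertia matrix $M$ is symmetric and positive definite. The term $H$ collects the Coriolis, gravity and viscous forces. Both are of class $C^1$. The reference $q^*$ has an absolutely continuous velocity and a right-continuous acceleration of bounded variation on $[0,T]$. Put $\epsilon=q-q^*$, fix $r_0>0$, and let
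$$\mathcal B=\{M(q)^{-1}:\ |q-q^*(t)|\le r_0\text{ for some }t\in[0,T]\}.$$

The controller does not compensate $M$ or $H$. For example, take $K_{\rm p},K_{\rm d},K_{\rm i}$ equal to $-k_{\rm p}I_m,-k_{\rm d}I_m,-k_{\rm i}I_m$ with positive scalars. By the Routh–Hurwitz test, Assumption 1 holds with a fast filter whenever $k_{\rm p}k_{\rm d}>k_{\rm i}\lambda_{\max}(M(q))$ on this neighborhood of the reference.

**Theorem 3.** *Let Assumption 1 hold on $\mathcal B$, let $\mu\in[1/4,1/2)$, and fix $V$ and $T$. Apply (4), (5), (11) with $\omega_0=\sigma^{-2/7}$ to (14), starting from $\epsilon(0)=\dot\epsilon(0)=0$. For all small $\sigma$ there is an event $\Omega$, of probability at least $1-\exp(-\sigma^{-c})$, on which the solution exists on $[0,T]$ for every $p\in\mathcal P(V)$. For every such load,*
$$\mathbb E\Big[\mathbf 1_\Omega\int_0^T|\epsilon|^2dt\Big]\le C\sigma^{12/7},\qquad\mathbb E\big[\mathbf 1_\Omega\operatorname{Var}_{[0,T]}u\big]\le C .$$
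*Here the constants may also depend on $M,H,q^*,r_0,V$ and $T$.*

**Proof.** Between resets, subtracting $(l_1\omega,l_2\omega^2,0)\sigma W$ from $\xi$ gives an ordinary differential equation that is locally Lipschitz in the state. Let $[0,t_*)\subset[0,T]$ be the maximal interval on which the solution exists with $|\epsilon|<r_0$ and $|\dot\epsilon|<1$. On this interval it solves (3) with $B(t)=M(q(t))^{-1}$ and the load
$$\hat p=p-H(q,\dot q)-M(q)\ddot q^* .$$
There $|\hat p|\le C$, and $B$ is Lipschitz in time, uniformly in $\sigma$. For small $\sigma$, (8) thus applies on all windows of length at most $1/\omega_0$.

Let $\Omega$ be the event that
$$\omega_0^{1/2}\operatorname{osc}W\le\omega_0^{(\alpha-1)/(\alpha+2)}$$
on all such windows in $[0,T]$. The reflection principle and a union bound give
$$\mathbb P(\Omega^c)\le C(1+\omega_0T)\exp\big(-c\,\omega_0^{2(\alpha-1)/(\alpha+2)}\big),$$
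which implies the stated probability bound.

Since $S\omega_0^{\alpha+2}=\sigma\omega_0^{5/2}=1/\omega_0$, estimate (8) with $s=\max\{0,t-1/\omega_0\}$ yields $SR^{\alpha+2}\le C$ on $\Omega$. Consequently,
$$|\epsilon|\le CS^{2/(\alpha+2)},\qquad|\dot\epsilon|\le CS^{1/(\alpha+2)},\qquad|u+\hat p|\le C .$$
As $\sigma\to0$ we have $S\to0$, so the bounds $r_0$ and $1$ are not approached. The state is bounded, and resets cannot accumulate because $\omega$ is bounded. Hence the solution extends to $[0,T]$.

Now $\ddot q$ is bounded uniformly in $\sigma$, so $q$ and $\dot q$ are uniformly Lipschitz. It follows that $\hat p\in\mathcal P(V')$ with $V'$ independent of $\sigma$, the load and the noise path in $\Omega$.

The derivation of (13) was pathwise, and it used (8) only on windows of length at most $1/\omega_0$. It therefore applies on $\Omega$, with $\theta=1$, $\tilde T=\omega_0T$ and $\tilde V=\omega_0V'$. Taking expectations gives the bounds $C\sigma^2\omega_0=C\sigma^{12/7}$ and $C\sigma\omega_0^{7/2}=C$. ∎

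The theorem does not cover nonholonomic constraints or large initial errors of a coupled arm. Global regulation of such arms can fail already for linear PID control with scalar gains [18].

## V. Assessment of hPID against other controllers

### A. Limits of causal and linear control

We return to (10). Put
$$f(t)=\int_0^t(t-s)p(s)\,ds,\qquad U(t)=\int_0^t(t-s)u(s)\,ds .$$
Then
$$\epsilon=f+U,\qquad dY=dZ+U\,dt,\qquad\text{where } dZ=f\,dt+\sigma\,dW .$$
A causal controller is *admissible* if this loop is well posed, meaning that it determines an integrable $u$ as a measurable nonanticipative function of $Z$. It is *linear* if, in addition,
$$U(t)=U_0(t)-\int_0^tk(t,s)\,dZ(s)$$
with deterministic measurable $U_0$ and $k$, and $k(t,\cdot)\in L^2$. This is the closed-loop form of a well-posed linear feedback with finite error variance, whatever its order or time dependence. All competing controllers may be tuned to $\sigma$, $V$ and $T$.

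**Theorem 4.** *There is an absolute constant $c>0$ such that, on the plant (10) and for all $\rho\ge1$:*

*(a) every admissible controller has $J_\epsilon\ge c\,\sigma^2\rho^{2/7}$;*

*(b) every linear controller has $J_\epsilon\ge c\,\sigma^2\rho^{1/3}$;*

*(c) every linear controller with $J_u\le\beta V$, where $\beta\ge1$, has $J_\epsilon\ge c\,\beta^{-10/7}\sigma^2\rho^{4/7}$.*

Parts (a) and (b) are control versions of classical estimation bounds [12], [13], and are proved here for completeness.

**Proof.** (a) We use Assouad's method [19]. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\|\psi\|_{L^2}\le1$ and $\|\psi'''\|_{L^1}\le2^{-7/2}$. Let $n=\lceil\rho^{2/7}\rceil\le2\rho^{2/7}$ and $h=T/n$. With independent uniform signs $\eta_j$, take
$$f(t)=\sigma h^{-1/2}\sum_{j=0}^{n-1}\eta_j\psi(t/h-j).$$
The load $p=\ddot f$ vanishes at $0$ and has variation $\sigma T^{-5/2}n^{7/2}\|\psi'''\|_{L^1}\le V$.

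Changing $\eta_j$ changes the drift of $Z$ by at most $2\sigma$ in $L^2$. Any test of $\eta_j$ based on $Z$ and the other signs therefore errs with probability at least $c_2=\mathbb P(\mathcal N(0,1)>1)$. For $t$ with $\psi(t/h-j)\ne0$, the sign of $-U(t)\psi(t/h-j)$ is such a test. When it errs, $|\epsilon(t)|\ge|f(t)|$. Hence
$$J_\epsilon\ge c_2\int_0^Tf^2dt=c_2\sigma^2n\|\psi\|_{L^2}^2 .$$

(b) Fix $h\in(0,T/2]$. For $t\in[h,T]$, put $\chi(t)=\|k(t,\cdot)\|_{L^2(t-h,t)}$, and let
$$D=\{t\in[h,T]:\ \chi(t)\le h^{-1/2}\}.$$
For $t\in[h,T]\setminus D$, the variance of $\epsilon(t)$ is at least $\sigma^2/h$ under every load.

Let the load be a step of height $\pm V$ at a time $t_0$. If $t\in D$ and $r=t-t_0\in[0,h]$, then $\mathbb E\,\epsilon(t)=U_0(t)\pm\Delta$, where by the Cauchy–Schwarz inequality
$$\Delta\ge\frac{Vr^2}2-\chi(t)\frac{Vr^{5/2}}{\sqrt{20}}\ge\frac{Vr^2}4 .$$
Averaging over the sign and over $t_0$ uniform in $[0,T]$ gives
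$$J_\epsilon\ge|D|\,\frac{V^2h^5}{80\,T}+(T-h-|D|)\frac{\sigma^2}h .\tag{15}$$
For $h=T\rho^{-1/3}/2$, both $V^2h^5$ and $\sigma^2T/h$ are constant multiples of $\sigma^2\rho^{1/3}$. This proves (b).

(c) Take $p=0$, and consider
$$U(t)-U(t-h)-h\dot U(t-h)-\tfrac12h^2u(t-h).$$
Its absolute value is at most $\frac12h^2\operatorname{Var}_{[t-h,t]}u$. Conditionally on the noise up to time $t-h$, it is Gaussian with standard deviation $\sigma\chi(t)$. Its mean absolute value is thus at least $\sqrt{2/\pi}\,\sigma\chi(t)$, and so
$$\sigma\chi(t)\le h^2\,\mathbb E\operatorname{Var}_{[t-h,t]}u .$$
Integration gives $\sigma\int_h^T\chi\,dt\le h^3\beta V$. By Markov's inequality, $[h,T]\setminus D$ has measure at most $h^{7/2}\beta V/\sigma$.

Choose $h=T(16\beta\rho)^{-2/7}\le T/2$. This measure is then at most $T/16$, so $|D|\ge T/4$. By (15),
$$J_\epsilon\ge\frac{V^2h^5}{320}=c\,\beta^{-10/7}\sigma^2\rho^{4/7}.\qquad∎$$

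### B. The critical degree

In the units (12), a large load step of height $V$ drives the bandwidth to about $V^{1/(\alpha+2)}$ and costs about $V^{(2\alpha-1)/(\alpha+2)}$ in square error. This cost is superlinear in $V$ exactly when $\mu<1/4$. For those degrees, one large step does more damage than many small ones. The next theorem makes this precise.

**Theorem 5.** *Let Assumption 1 hold and $\mu\in(0,1/4)$. There is a constant $\rho_1$ such that, for $\rho\ge\rho_1$ and every $\omega_0>0$, the hPID (4), (5), (11) on the plant (10) satisfies*
$$J_\epsilon\ge c\,\sigma^2\rho^{\gamma},\qquad\gamma=\frac{4-6\mu}{12-13\mu}>\frac27 .$$

**Proof.** Use the units (12) and drop the tildes. Then $\sigma=\omega_0=S=1$, $\rho=VT^{5/2}$ and $\theta=(2\alpha-1)/(\alpha+2)$.

*Cost of the noise.* Take $p=0$. For a constant $K$, the same measurements and controller states arise from the error $\epsilon+K$ and the noise $N(t)=W(t)-Kt$. Let $j$ be an integer with $[j,j+1]\subset[0,T]$. On the event $\operatorname{osc}_{[j,j+1]}N\le1$, estimate (8) gives
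$$|\epsilon+K|\le C_0\quad\text{on }[j+\tfrac12,\,j+1],$$
with $C_0$ independent of $K$. Choose $K=C_0+1$, so that $|\epsilon|\ge1$ there. The event has a positive probability independent of $j$, because Wiener measure has full support. Hence
$$J_\epsilon\ge c\lfloor T\rfloor .\tag{16}$$

*Cost of a step.* Take $p\equiv V\ge1$. The same measurements arise from the error $U=\epsilon-Vt^2/2$, zero load, and the noise $W+Vt^3/6$. For that solution $R(0)=1$.

Put $t_1=\min\{T,\delta V^{-1/(\alpha+2)}\}$ with $\delta\in(0,1]$. On the event $\operatorname{osc}_{[0,1]}W\le1$, estimate (8) gives for $t\le t_1$
$$|U(t)|\le C+C(Vt^3)^{\frac\alpha{\alpha-1}}=C+CVt^2(Vt^{\alpha+2})^{\frac1{\alpha-1}}\le C+\frac{Vt^2}8,$$
provided that the constant $\delta$ is small.

Since $VT^2\ge\min\{V,\rho\}$, we have
$$Vt_1^2\ge\min\{V,\ \rho,\ \delta^2V^{\alpha/(\alpha+2)}\}.$$
There is therefore a constant $\rho_1\ge1$ such that $V,\rho\ge\rho_1$ implies $\epsilon(t)\ge Vt^2/4$ for $t\in[t_1/2,t_1]$ on this event. In that case
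$$J_\epsilon\ge cV^2t_1^5\ge c\min\{\rho^2,V^\theta\}.\tag{17}$$

Now let $\rho\ge\rho_1$. There are three cases.

- If $V<\rho_1$, then $T>(\rho/\rho_1)^{2/5}\ge1$. Since $\gamma<2/5$, (16) suffices.
- If $T\ge\rho^\gamma$, then (16) suffices again.
- Otherwise $V\ge\rho_1$ and $V^\theta\ge\rho^{\theta(1-5\gamma/2)}=\rho^\gamma$, so (17) applies. ∎

For large $\rho$, Theorems 2, 4 and 5 give the following comparison on the plant (10). The hPID rows refer to the best choice of $\omega_0$.

| Controller | Order of $J_\epsilon/\sigma^2$ |
|---|---|
| Any linear controller with $J_u=O(V)$ | at least $\rho^{4/7}$ |
| Any linear controller | at least $\rho^{1/3}$ |
| hPID with $0<\mu<1/4$ | exactly $\rho^{(4-6\mu)/(12-13\mu)}$ |
| hPID with $1/4\le\mu<1/2$ | exactly $\rho^{2/7}$, attained with $J_u=O(V)$ |
| Any admissible controller | at least $\rho^{2/7}$ |

The difference is clearest in long operation. Suppose that the load may vary by $v$ per unit time on average, so that $V=vT$. For $\mu\in[1/4,1/2)$ the tuning $\omega_0=(v/\sigma)^{2/7}$ does not depend on $T$. This one controller keeps
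$$J_\epsilon/T\le C\sigma^{12/7}v^{2/7},\qquad J_u/T\le Cv$$
on every horizon $T\ge1/\omega_0$. For linear controllers, even if redesigned for each horizon, $J_\epsilon/T$ diverges at least like $T^{1/6}$. If their $J_u/T$ stays bounded, it diverges at least like $T$.

## VI. Conclusion

For the double integrator with white sensor noise and loads of bounded variation, a positive homogeneity degree guarantees a better worst-case error rate than any linear design. Every stabilizing filtered PID can be upgraded to obtain this gain, with any homogeneous norm. Within the family (4), (5), (11), the error exponent improves with the degree up to $\mu=1/4$. From there to $1/2$ it equals the best exponent of any causal controller, and the control variation is of the order of the load variation.

These results concern orders of magnitude for large $\rho$. The constants have not been optimized, the tuning uses $\sigma$, $V$ and $T$, and the model has no delay or actuator lag. Under these conditions they answer the question raised in [1] and give a rule for choosing the degree.
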